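# Bounds on the ambiguity of identifiable reparametrizations of polynomial ODE models with two states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of an ODE model are globally identifiable, in the input-output sense, if the input-output equations determine them uniquely. They are locally identifiable if finitely many candidates remain. Every rational model can be made locally identifiable by a reparametrization, but not every model can be made globally identifiable. We ask how many candidates the best reparametrization must leave, and how this depends on the change of state variables that is allowed. We consider polynomial models with two states, of any degree and with any number of parameters, inputs and outputs. The reparametrized model is rational and has algebraically independent states. If the change of variables must be rational, there is no bound: for each $n\ge4$, we give a model for which at least $2^{n-1}$ candidates remain, although one square root makes it globally identifiable. If one square root is allowed, the number can always be brought down to at most $2160$, and this bound is attained. If any algebraic change is allowed, it can be brought down to at most $240$. In that setting the sharp bound is $2$ outside one exceptional class, related to the root system $E_8$, for which we leave the best bound open.

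## I. Introduction

Consider an ODE model with unknown parameters $\bar\alpha$,
$$
\Sigma:\quad\begin{cases}\bar x'=\bar f(\bar x,\bar\alpha,\bar u),\\ \bar y=\bar g(\bar x,\bar\alpha,\bar u).\end{cases}\tag{1}
$$
Eliminating the states $\bar x$ gives the input-output (IO) equations. A function of the parameters is globally IO-identifiable if these equations determine it, and locally IO-identifiable if they determine it up to finitely many values. The difference matters because a fitting procedure usually returns only one of the candidates.

One remedy is to change the parameters and states while keeping the IO-equations. Meshkat, Ovchinnikov and Scanlon [1] give an algorithm that always achieves local IO-identifiability in this way, and often achieves global IO-identifiability. For some models the latter is impossible [2].

In [1], the new states may be algebraic rather than rational functions of the old ones, and [1, Section V.H] gives a model for which the algorithm returns a square root. That particular root can be avoided (Section V.A below). This raises the question of what such roots can gain. We measure the gain by the *ambiguity* of a reparametrization, which is the generic number of values of the new parameters that give the same IO-equations.

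For polynomial models with two states, and reparametrizations with algebraically independent states, we prove the following.

| Change of variables allowed | Least achievable ambiguity, in the worst case |
|---|---|
| rational | unbounded |
| one square root | exactly $2160$ |
| algebraic | between $2$ and $240$ |
| algebraic, model not of type $E_8$ | exactly $2$ |

Type $E_8$ is defined in Section III. The upper bounds do not depend on the degree of the model or on the numbers of parameters, inputs and outputs. They also hold for polynomial models with more states whose IO-equations have total order at most two. The models proving the first row become globally IO-identifiable after one square root. Thus algebraic changes of variables are sometimes necessary, whatever algorithm is used.

The existence theorems in [1], [2] give no uniform bound on the ambiguity. For one state, the bound $2$ follows from the classical theory of curves of genus zero. Falkensteiner, Ovchinnikov and Sendra [3] give a reparametrization algorithm in that case and apply it to larger models. Observable realizations are studied in [4], and [5] surveys the area. The link between realizations and unirational varieties goes back to Forsman [6].

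On the geometric side, the chains and forks that we use are those of Miyanishi and Tsunoda [7]. Dubouloz and Kishimoto [8] study affine-ruled surfaces in families, and Blanc [9] proves non-rationality for fibrations attached to the singularities of types $D$ and $E$. We use this geometry to bound the field extension needed for a parametrization, uniformly over all affine surfaces dominated by an affine space. The model attaining $2160$ is built from a family due to Shioda [10].

Section II states the problem, and Section III collects definitions and quoted results. The upper bounds are proved in Section IV. Section V gives small examples, and Section VI proves the lower bounds in the first two rows of the table.

## II. Problem statement

Let $\mathbb K=\mathbb Q(\bar\alpha)$, and let $\bar f,\bar g$ in (1) be rational functions over $\mathbb K$. The model is *polynomial* if they lie in $\mathbb K[\bar x,\bar u]$. For a field $M$, write $M\langle\bar u\rangle=M(\bar u,\bar u',\bar u'',\dots)$. The model makes $\Omega=\mathbb K(\bar x)\langle\bar u\rangle$ a differential field containing $\bar y$. Let $k\subset\mathbb K$ be the field of globally IO-identifiable functions (Definition 1).

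A *reparametrization* of $\Sigma$ consists of

- a finite extension $L$ of $k$ inside $\overline{\mathbb K}$, and
- a tuple $\bar w$ in $\overline\Omega$, algebraically independent over $\mathbb K\langle\bar u\rangle$, such that $\bar w'$ and $\bar y$ lie in $L(\bar w)\langle\bar u\rangle$.

The expressions for $\bar w'$ and $\bar y$ form a new model with the same IO-equations. Its parameters are generators of $L$, and they are locally IO-identifiable. This is the notion of [1], with the independence of $\bar w$ made explicit; the algorithm of [1] produces independent states. Our lower bounds in Section VI use this independence.

The *ambiguity* of the reparametrization is $[L:k]$. It equals $1$ exactly when the new model is globally IO-identifiable. The *degree* of the reparametrization is
$$
[\,\overline{\mathbb K}\Omega(\bar w):\overline{\mathbb K}\Omega\,].
$$
Degree $1$ means that the change of variables is rational in the states and inputs. Degree $2$ means that it involves one square root.

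The problem is to bound the least ambiguity, with or without a restriction on the degree. All our statements and proofs remain valid with $\mathbb R$ or $\mathbb C$ in place of $\mathbb Q$.

## III. Definitions and notation

**Definition 1.** The *field of globally IO-identifiable functions* is the field of definition $k$ of the ideal of differential relations among $\bar y,\bar u$ over $\mathbb K$. Equivalently, it is the smallest subfield of $\mathbb K$ such that $k\langle\bar y,\bar u\rangle$ and $\mathbb K$ are linearly disjoint over $k$.

**Definition 2.** The *state field* of $\Sigma$ is $\mathcal F=k\langle\bar y,\bar u\rangle\cap\mathbb K(\bar x)$. The model is *observable* if $\mathbb K\mathcal F=\mathbb K(\bar x)$. Its *order* is the transcendence degree of $\mathbb K\langle\bar y,\bar u\rangle$ over $\mathbb K\langle\bar u\rangle$, which is at most the number of states.

We use the following terminology over a field $L$ of characteristic zero.

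1. A *parametrization of degree $e$* of a $d$-dimensional variety $X$ over $L$ is a dominant rational map $\mathbb P^d_L\dashrightarrow X$ of degree $e$. The variety is *unirational* if it has a parametrization, and *rational* if it has one of degree $1$.
2. A smooth projective surface $S$ is *del Pezzo* if $-K_S$ is ample. Its degree is $K_S^2$. Picard ranks are taken over the base field.
3. A *conic class* on a smooth projective geometrically rational surface $S$ is a nef class $F\in\operatorname{Pic}S_{\overline L}$ with $F^2=0$ and $K_S\cdot F=-2$. If $F$ is Galois-invariant and $S(L)\neq\emptyset$, it defines a morphism $S\to\mathbb P^1_L$ whose generic fibre is a conic.

**Definition 3.** The model is *of type $E_8$* if $\mathcal F$ is the function field of a del Pezzo surface over $k$ of degree $1$ and Picard rank $1$ that has a cuspidal anticanonical curve defined over $k$. The complement of that curve has an equation
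$$
y_1^2=y_2^3+A(y_3)\,y_2+B(y_3),\qquad \deg A\le3,\quad\deg B=5.\tag{2}
$$

The upper bounds use the following known results. In (F1) and (F2), $S$ is a smooth projective geometrically rational surface over $L$.

**(F1)** $S$ can be contracted over $L$ to a del Pezzo surface of Picard rank $1$ or to a conic bundle [11].

**(F2)** If $K_S^2\ge3$ and $S(L)\ne\emptyset$, then $S$ is unirational; see [12, §§29–30] and [13] for del Pezzo surfaces and [14] for conic bundles. A del Pezzo surface of degree $2$ that receives a nonconstant map from $\mathbb P^1_L$ is unirational [15].

**(F3)** Over $\overline L$, a del Pezzo surface of degree $1$ has $240$ $(-1)$-curves. The number of conic classes is $2160$, $126$, $27$ in degrees $1$, $2$, $3$, and is between $1$ and $10$ in degrees $4$ to $8$ [16, Ch. 8].

**(F4)** Let $D$ be a reduced simple normal crossing divisor on a smooth projective surface $Y$ over $L$, with $K_Y+D$ not pseudo-effective. Then there is a birational morphism $Y\to Y_0$ over $L$ such that $Y_0$, with the pushforward $D_0$ of $D$, is a projective divisorial log terminal pair. Moreover, either $Y_0$ has a fibration over a curve with $K_{Y_0}+D_0$ negative on the fibres, or $Y_0$ has Picard rank $1$ and $-(K_{Y_0}+D_0)$ is ample [17, Ch. 3], [18].

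**(F5)** Over $\overline L$, such a pair has the following structure [17, §4.1], [19, §3.3]. The components of $D_0$ are smooth and meet transversally, two at a time, at smooth points of $Y_0$. The minimal resolution of a singular point of $Y_0$ lying on $D_0$ is a chain of smooth rational curves with squares $-c,-c',\ldots\le-2$. Only the first curve meets the strict transform of $D_0$, and it does so once and transversally. Write $m/q=c-1/(c'-\cdots)$ in lowest terms, so that $1\le q<m$ and $c\le m$.

Let a component $C_0$ of $D_0$ have genus $g$, meet the other components in $\nu$ points, and pass through singular points with invariants $(m_i,q_i)$. If $C$ is its strict transform, then
$$
(K_{Y_0}+D_0)\cdot C_0=2g-2+\nu+\sum_i\Big(1-\frac1{m_i}\Big),\qquad C_0^2=C^2+\sum_i\frac{q_i}{m_i}.\tag{3}
$$

## IV. Main result

The proof of the upper bounds has four steps.

1. Attach to the model an affine variety $X$ over $k$.
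2. Translate reparametrizations of the model into parametrizations of $X$.
3. Use polynomiality to simplify the curve at infinity of $X$.
4. Build a parametrization from the components of that curve.

**Theorem 1.** *Let $\Sigma$ be a polynomial model of order at most $2$, for instance a polynomial model with two states. Then:*

*(a) $\Sigma$ has a reparametrization of degree at most $2$ and ambiguity at most $2160$.*

*(b) $\Sigma$ has a reparametrization of ambiguity at most $240$.*

*(c) If $\Sigma$ is not of type $E_8$, it has a reparametrization of ambiguity at most $2$.*

*In each case, the new model can be taken to be a rational model of the form (1), without derivatives of the inputs.*

### A. The variety of a model

The first assertion of the next lemma is close to results of [20]. We need it over $k$, so we include a proof.

**Lemma 1.** *We have $k\langle\bar y,\bar u\rangle=\mathcal F\langle\bar u\rangle$. The field $\mathcal F$ is the function field of a geometrically integral variety $X$ over $k$ whose dimension is the order of $\Sigma$. If $\Sigma$ is polynomial with $n$ states, $X$ can be chosen affine, with a dominant morphism $\mathbb A^n_{\mathbb K}\to X_{\mathbb K}$.*

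*Proof.* Put $\mathcal E=k\langle\bar y,\bar u\rangle$. Let $\delta$ be the derivation of $\Omega$, and let $\partial_{i,j}=\partial/\partial u_i^{(j)}$. Since $\Omega$ is a finitely generated field extension of $k\langle\bar u\rangle$, so is $\mathcal E$. Its generators involve finitely many derivatives of $\bar u$, so $\partial_{i,j}$ preserves $\mathcal E$ for large $j$. For $j\ge0$ we have $[\partial_{i,j+1},\delta]=\partial_{i,j}$. By descending induction, every $\partial_{i,j}$ preserves $\mathcal E$.

Write $\varphi\in\mathcal E$ as a rational function $\varphi(\bar v)$ over $\mathbb K(\bar x)$, where $\bar v$ is a finite tuple of the $u_i^{(j)}$. The Taylor series of $\varphi(\bar v+\bar\varepsilon)$ in new variables $\bar\varepsilon$ has coefficients in $\mathcal E$. It satisfies $Q\varphi=P$ for some $P,Q\in\Omega[\bar\varepsilon]$ with $Q\neq0$. Apply to the coefficients an $\mathcal E$-linear map $\Omega\to\mathcal E$ that does not annihilate $Q$. This shows that $\varphi(\bar v+\bar\varepsilon)\in\mathcal E(\bar\varepsilon)$.

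Substituting $\bar\varepsilon-\bar v$ for $\bar\varepsilon$ gives $\varphi(\bar\varepsilon)\in\mathcal E(\bar\varepsilon)$. Write this function in lowest terms with one coefficient equal to $1$. By uniqueness, its coefficients lie in both $\mathcal E$ and $\mathbb K(\bar x)$, hence in $\mathcal F$. Thus $\mathcal E=\mathcal F\langle\bar u\rangle$.

The field $\mathcal F\subset\mathbb K(\bar x)$ is finitely generated over $k$. By linear disjointness, $\mathcal F\otimes_k\overline{\mathbb K}$ embeds in $\overline{\mathbb K}(\bar x)$. This gives the second assertion.

If $\Sigma$ is polynomial, each derivative of $\bar y$ is a polynomial in the $u_i^{(j)}$ with coefficients in $\mathbb K[\bar x]\cap\mathcal F$. These coefficients generate $\mathcal F$ over $k$, and finitely many suffice. Let $X$ be the spectrum of the $k$-algebra they generate. Then $k[X]\otimes_k\mathbb K$ embeds in $\mathbb K[\bar x]$. ∎

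### B. Reparametrizations and parametrizations

**Lemma 2.** *Let $L/k$ be a finite extension.*

*(a) A parametrization of $X_L$ of degree $e$ gives a reparametrization with field $L$ and degree at most $e$, without derivatives of the inputs.*

*(b) If $\Sigma$ has a reparametrization with field $L$, then $X_L$ is unirational.*

*(c) If $\Sigma$ is observable and has no inputs, a reparametrization with field $L$ and degree $e$ gives a parametrization of $X_L$ of degree $e$.*

*Proof.* (a) The parametrization is an extension $L(\bar w)$ of $L\mathcal F$ of degree $e$. Embed it in $\overline{\mathbb K(\bar x)}$ over $L\mathcal F$. Since $\mathbb K\mathcal F$ has transcendence degree $\dim X$ over $\mathbb K$, the tuple $\bar w$ is algebraically independent over $\mathbb K$, and hence over $\mathbb K\langle\bar u\rangle$.

The outputs and the derivatives of elements of $\mathcal F$ lie in $\mathcal F\langle\bar u\rangle\cap\mathbb K(\bar x,\bar u)=\mathcal F(\bar u)$. Differentiating the minimal polynomial of $w_i$ over $L\mathcal F$ gives $w_i'\in L(\bar w,\bar u)$.

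(b) The field $L(\bar w)\langle\bar u\rangle$ is purely transcendental over $L$. It is closed under differentiation and contains $\bar y$, so it contains $L\mathcal F$.

(c) The inclusion $L\mathcal F\subset L(\bar w)$ defines the parametrization. Its degree can be computed over $\overline{\mathbb K}$, where it is $[\overline{\mathbb K}(\bar w):\overline{\mathbb K}(\bar x)]=e$. ∎

### C. The curve at infinity

**Lemma 3.** *Let $X$ be a geometrically integral affine surface over $k$ with a dominant morphism $\mathbb A^n_{\mathbb K}\to X_{\mathbb K}$. Then $X$ is geometrically rational and is $k$-birational to a smooth projective surface of one of the following kinds.*

1. *A product of a conic and $\mathbb P^1$.*
2. *(Chain.) A surface with a Galois-stable chain of smooth rational curves that supports a divisor of positive square.*
3. *(Fork.) A surface with a curve $C\cong\mathbb P^1_k$, $C^2\ge-1$, and a Galois-stable set of three disjoint smooth rational curves $E_1,E_2,E_3$ such that*
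$$
C\cdot E_i=1,\qquad E_i^2=-c_i\le-2,\qquad \frac1{c_1}+\frac1{c_2}+\frac1{c_3}>1.
$$

*Proof.* Resolve a projective closure of $X$ over $k$ to obtain a smooth surface $Y$ on which the reduced preimage $D$ of the hyperplane at infinity has simple normal crossings. The divisor $D$ is the support of an effective nef and big divisor, so it is geometrically connected.

Over $\overline{\mathbb K}$, restrict the given morphism to a general plane. We get a dominant morphism $\mathbb A^2\to X$, so $Y$ is geometrically rational by Castelnuovo's theorem. Resolve the induced map $\mathbb P^2\dashrightarrow Y$ to a morphism $\phi:Z\to Y$. Let $\Delta\subset Z$ be the reduced preimage of the line at infinity.

Because $\mathbb A^2\to X$ is a morphism, $\phi^{-1}(D)\subset\Delta$. Logarithmic $2$-forms therefore pull back to logarithmic $2$-forms, and $K_Z+\Delta-\phi^*(K_Y+D)$ is effective. For the preimage $\ell$ of a general line,
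$$
(K_Y+D)\cdot\phi_*\ell\le(K_Z+\Delta)\cdot\ell=-2.
$$
Since $\phi_*\ell$ is nef, $K_Y+D$ is not pseudo-effective.

Apply (F4). The divisor $D_0$ is geometrically connected and still supports a big divisor. Suppose that $Y_0$ is fibred over a curve, with general fibre $F$. Then $D_0\cdot F>0$ and $(K_{Y_0}+D_0)\cdot F<0$, so $F$ has genus $0$ and $D_0\cdot F=1$. The generic fibre thus has a rational point. The base has genus $0$, and we are in case 1.

Otherwise both $D_0$ and $-(K_{Y_0}+D_0)$ are ample. Pass to the minimal resolution of $Y_0$. By (3), each geometric component of $D_0$ is rational and satisfies
$$
\nu+\sum_i(1-1/m_i)<2.
$$
Hence $D_0$ has one or two components. If it has two, each passes through at most one singular point. If it has one, that component passes through at most three. The preimage of $D_0$ is therefore a chain as in case 2, unless $D_0$ is geometrically irreducible with three singular points.

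In that case, its strict transform $C$ has genus $0$ and a divisor of degree $3$, so $C\cong\mathbb P^1_k$. Let $E_i$ be the first curves of the three resolution chains. Then $\sum1/c_i\ge\sum1/m_i>1$. Finally,
$$
0<D_0^2=C^2+\sum q_i/m_i\le C^2+\sum(1-1/m_i)<C^2+2,
$$
so $C^2\ge-1$. ∎

### D. Constructing the parametrization

We use three classical constructions.

**Lemma 4.** *Let $Y$ be a smooth projective geometrically rational surface over $L$.*

*(a) Let $F$ be a Galois-invariant conic class and $R\subset Y$ a curve birational to $\mathbb P^1_L$. If $R\cdot F=e>0$, then $Y$ has a parametrization of degree $e$.*

*(b) If $Y$ contains a curve $C\cong\mathbb P^1_L$ with $C^2>0$, then $Y$ is rational.*

*(c) Let $\Gamma\ne0$ be an effective divisor over $L$ that has positive intersection with each of its geometric components and satisfies $K_Y\cdot\Gamma=-\Gamma^2$. Then one can contract curves disjoint from $\Gamma$, over $L$, to obtain a smooth surface on which $\Gamma$ is anticanonical.*

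*Proof.* (a) The curve $R$ supplies $L$-points, so $F$ defines a conic fibration over $\mathbb P^1_L$. After the base change $R\to\mathbb P^1_L$, which has degree $e$, the generic conic has a point. The resulting surface is rational.

(b) Blow up $C^2$ distinct $L$-points of $C$. The strict transform of $C$ is a conic class. Apply (a) with $R$ an exceptional curve.

(c) By Riemann–Roch, $K_Y+\Gamma$ is linearly equivalent to an effective divisor $N$. Since $\Gamma$ is nef and $N\cdot\Gamma=0$, each component of $N$ is orthogonal to $\Gamma$, and therefore disjoint from it. By the Hodge index theorem, $\Gamma^\perp$ is negative definite.

If $N\neq0$, some geometric component $E$ of $N$ has $K_Y\cdot E=N\cdot E<0$ and $E^2<0$. It is a $(-1)$-curve. Its conjugates lie in $\Gamma^\perp$, so they are pairwise disjoint. Contract them and repeat until $N=0$. ∎

*Proof of Theorem 1.* Take $X$ as in Lemma 1. By Lemma 2(a), it suffices to find parametrizations of $X$ over extensions of the stated degrees.

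There is nothing to prove if $\dim X=0$. If $\dim X=1$, some affine line maps dominantly to $X_{\mathbb K}$. The smooth projective model of $X$ then has genus $0$ and a single geometric point at infinity. That point is $k$-rational, so $X$ is rational over $k$.

Let $\dim X=2$, and apply Lemma 3. In case 1, $X$ is rational over an extension of degree at most $2$.

*The chain.* Over an extension $L$ of degree at most $2$, each component is isomorphic to $\mathbb P^1_L$. For a single component, split the conic. For several components, take $L$ over which the Galois group does not reverse the chain; the nodes are then $L$-points.

Contract $(-1)$-curves of the chain as long as all components have negative square. The image remains a chain supporting a divisor of positive square. A chain with all squares at most $-2$ is negative definite, so we reach a component $C$ with $C^2\ge0$. If $C^2>0$, use Lemma 4(b). If $C^2=0$, then $C$ has a neighbour, and Lemma 4(a) applies with $e=1$. Thus $X_L$ is rational.

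*The fork with $C^2\ge0$.* If $C^2>0$, use Lemma 4(b). If $C^2=0$, then $C$ is a conic class, and $E_1+E_2+E_3$ gives a divisor of odd degree on the generic conic. That conic therefore has a point. In both cases $X$ is rational over $k$.

It remains to treat $C^2=-1$. Up to order, $(c_1,c_2,c_3)$ is $(2,2,c)$ with $c\ge2$, or $(2,3,c)$ with $c=3,4,5$.

*The case $(2,2,c)$.* The divisor $F=2C+E_1+E_2$ is a conic class, and $E_3\cdot F=2$. If $c\ge3$, both $F$ and $E_3$ are defined over $k$, and $E_3\cap C$ is a $k$-point. Lemma 4(a) gives a parametrization of degree $2$ over $k$.

If $c=2$, the same argument works over an extension of degree at most $3$, which proves (a) in this case. For (b) and (c), contract $C$ to a $k$-point. The images of the $E_i$ are three concurrent $(-1)$-curves. Their sum $\Gamma$ satisfies the hypotheses of Lemma 4(c), with $\Gamma^2=3$. By (F2), $X$ is unirational over $k$.

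*The case $(2,3,c)$.* Each $E_i$ is defined over a field $L_0$, where $L_0=k$ if $c\ge4$ and $[L_0:k]\le2$ if $c=3$. Contract $C$ and then $E_1$. Now $E_2^2=-1$ and $E_3^2=2-c$, and these two curves are simply tangent. Contracting $E_2$ turns $E_3\cong\mathbb P^1_{L_0}$ into a cuspidal curve $\Gamma$ of arithmetic genus $1$ with $\Gamma^2=6-c$.

Apply Lemma 4(c) and then (F1). We obtain a surface $S$ over $L_0$ with $K_S^2\ge6-c$, on which the image $\Gamma_S$ of $\Gamma$ is anticanonical and birational to $\mathbb P^1_{L_0}$. If $S$ is a form of $\mathbb P^2$, it has a point and is rational. Every conic class $F$ satisfies $\Gamma_S\cdot F=2$. Hence, if $S$ is a conic bundle, it has a parametrization of degree $2$ over $L_0$.

Otherwise $S$ is a del Pezzo surface of degree at most $8$ and Picard rank $1$. It has a parametrization of degree $2$ over the field of definition of any conic class. By (F3), the degree of this field over $k$ is at most $2\cdot27$, $126$, $2160$ for $c=3,4,5$, respectively. This completes (a).

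If $K_S^2\ge2$, then $S$ is unirational over $L_0$ by (F2). If $K_S^2=1$, then $c=5$, $L_0=k$, and nothing was contracted in applying (F1). So $\Gamma_S$ is cuspidal and $\Sigma$ is of type $E_8$. This proves (c).

In this last case, some $(-1)$-curve is defined over an extension of degree at most $240$. Contracting it gives a del Pezzo surface of degree $2$ containing the image of $\Gamma_S$. That surface is unirational by (F2), which proves (b). ∎

## V. Explaining the bounds using examples

### A. A square root that can be avoided

The model of [1, Section V.H] is
$$
x_1'=b^2x_1+ab(x_2^2+x_2),\qquad x_2'=\frac{x_1^2-b(x_2^2+x_2)-b^2x_1'}{ab(2x_2+1)},\qquad y=x_1,
$$
with $k=\mathbb Q(a,b^2)$. The polynomial change $w_1=x_1$, $w_2=b(x_2^2+x_2)$ gives
$$
w_1'=b^2w_1+aw_2,\qquad w_2'=\frac{w_1^2-w_2-b^2(b^2w_1+aw_2)}{a},\qquad y=w_1,
$$
which is globally IO-identifiable. The root found in [1] thus comes from the method and not from the model.

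### B. A polynomial model with least ambiguity two

Consider $x_1'=ax_1$, $x_2'=-ax_2$, with three outputs defined by
$$
y_1+ay_2=x_1,\qquad y_1-ay_2=bx_2(2a+x_1x_2),\qquad y_3=a+x_1x_2.
$$
The outputs satisfy $y_1'=a^2y_2$, $y_2'=y_1$, $y_3'=0$, and their algebraic relations are generated by
$$
y_1^2-a^2y_2^2=b(y_3^2-a^2).\tag{4}
$$
So $k=\mathbb Q(a^2,b)$, and $X$ is the quadric (4).

The element $a^2$ is not a square in the residue field $\mathbb Q(a^2)$ of the $b$-adic valuation of $k$. Hence $\xi^2-a^2\eta^2$ is nonzero and has even valuation for all $(\xi,\eta)\in k^2\setminus\{0\}$. The projective closure of (4) therefore has no $k$-point.

By Lemma 2(b), there is no globally IO-identifiable reparametrization. The model is not of type $E_8$, because a del Pezzo surface of degree $1$ has a rational point, and having one is a birational invariant of smooth projective varieties. Thus Theorem 1(c) is sharp.

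### C. Models with a prescribed surface

**Lemma 5.** *Let $\Phi\in\mathbb K[y_1,y_2,y_3]$ be irreducible, with one coefficient equal to $1$. Let $k_0$ be the field generated by its coefficients, and suppose that $\mathbb K/k_0$ is finite. Let $X$ be the surface $\Phi=0$ over $k_0$, and let $\bar g:\mathbb A^2_{\mathbb K}\dashrightarrow X_{\mathbb K}$ be birational. Then there is a nonzero $\bar f$ such that the model $\bar x'=\bar f$, $\bar y=\bar g$ is observable, with $k=k_0$ and $\mathcal F=k(X)$. If $\bar g$ is polynomial, $\bar f$ can be chosen polynomial.*

*Proof.* Identify $\mathbb K(X)$ with $\mathbb K(\bar x)$. Take a nonzero $k_0$-derivation $\partial$ of $k_0(X)$ and extend it $\mathbb K$-linearly. After multiplying $\partial$ by a nonzero element of $k_0[X]$, we may assume that $f_i:=\partial x_i$ lies in $\mathbb K[X]=\mathbb K[\bar g]$.

Then $k_0\langle\bar y\rangle=k_0(X)$ is linearly disjoint from $\mathbb K$ over $k_0$, so $k\subset k_0$. Conversely, $k(\bar y)$ is linearly disjoint from $\mathbb K$ over $k$. The ideal $(\Phi)$ is therefore defined over $k$, and $k_0\subset k$. ∎

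As an illustration, let $\Phi=N-b$, where
$$
N=y_1^3+a^3y_2^3+a^6y_3^3-3a^3y_1y_2y_3.
$$
Here $k=\mathbb Q(a^3,b)$. With $x_1=y_1-ay_2$ and $x_2=ay_2-a^2y_3$, we have $N=(y_1+ay_2+a^2y_3)(x_1^2+x_1x_2+x_2^2)$. So $x_1,x_2$ are birational coordinates over $\mathbb K$, and Lemma 5 gives a rational model with two states.

Extend the $b$-adic valuation to an extension $L$ of degree at most $2$, normalized to have value group $\mathbb Z$. The element $a^3$ is not a cube in the residue field. Hence the norm form $N$ has valuation divisible by $3$ on $L^3\setminus\{0\}$, whereas $b$ has valuation $1$ or $2$. The projective closure of $X$ thus has no $L$-point. This model is not of type $E_8$ and has least ambiguity $3$, so polynomiality is needed in Theorem 1(c).

## VI. Lower bounds

### A. Rational changes of variables

Let $a_1,\dots,a_n$ be parameters, and put
$$
s=x_1x_2-a_1,\qquad z=s^2-x_1,\qquad b=a_1\cdots a_n,\qquad P(z)=\prod_{i=1}^n(a_i^2-z).
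$$
Note that $\mathbb K(s,z)=\mathbb K(x_1,x_2)$. Let $r=\sqrt z$. Since $(s+r)(s-r)=x_1$, we have
$$
\theta:=\frac{s+r}{s-r}\prod_{i=1}^n(a_i+r)=(s+r)\big(x_2(s+r)-1\big)\prod_{i=2}^n(a_i+r).
$$
Hence $\theta=\eta+r\zeta$ with $\eta,\zeta\in\mathbb K[x_1,x_2]$. Modulo $z$,
$$
\eta\equiv(x_2s^2-s)\,a_2\cdots a_n\equiv(x_1x_2-s)\,a_2\cdots a_n=b.
$$
The following model is therefore polynomial:
$$
\Sigma_n:\quad\begin{cases}x_1'=-x_1(x_1x_2-a_1),\\ x_2'=x_2(x_1x_2-a_1)-\tfrac12,\\ y=(\eta-b)/z.\end{cases}
$$

**Theorem 2.** *Let $n\ge4$. The model $\Sigma_n$ has a globally IO-identifiable reparametrization of degree $2$. The least ambiguity of its reparametrizations of degree $1$ is $2^{n-1}$.*

*Proof.* Differentiation gives $s'=-x_1/2$, $z'=0$ and $\theta'=r\theta$. Hence
$$
y'=\zeta,\qquad y''=\eta=zy+b,\qquad z=y'''/y'.
$$
The norm of $\theta$ is $\eta^2-z\zeta^2=P(z)$, which gives
$$
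(y')^2=zy^2+2by-\frac{P(z)-b^2}{z}.\tag{5}
$$
The field $\mathbb K(y,y',z)(r)$ contains $\theta$, and therefore $s$. Since $s$ is fixed by $r\mapsto-r$, it lies in $\mathbb K(y,y',z)$. So this last field is $\mathbb K(\bar x)$.

As in the proof of Lemma 5, $k$ is generated by the coefficients of (5), $X$ is the surface (5), and the model is observable. Thus $k$ is generated by $b$ and the coefficients of $P$. It is the fixed field of the group $W(D_n)$ of permutations of the $a_i$ combined with an even number of sign changes. This group has order $2^{n-1}n!$.

The change $w_1=r$, $w_2=\theta$ has degree $2$ and gives a model over $k$:
$$
w_1'=0,\qquad w_2'=w_1w_2,\qquad y=\frac{w_2^2-2bw_2+P(w_1^2)}{2w_1^2w_2}.
$$
The change $\bar w=(s,z)$ has degree $1$. It gives a model over the field of symmetric functions of the $a_i$, which has degree $2^{n-1}$ over $k$.

Now take any reparametrization of degree $1$, with field $L$. By Lemma 2(c), $X_L$ is rational. Projection to $z$ makes it a conic bundle with quaternion algebra $(z,P(z))$. The residues of this algebra at $0$ and $\infty$ are trivial. Its residue at $z=a_i^2$ is nontrivial exactly when $a_i\notin L(a_i^2)$.

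Let $I$ be the set of such indices, and let $m=|I|$. A relatively minimal model of the conic bundle has $m$ singular geometric fibres. By Iskovskikh's theorem [21, §4], a relatively minimal conic bundle with at least four singular geometric fibres is not rational. So $m\le3$.

Let $H=\operatorname{Gal}(\mathbb KL/L)\subset W(D_n)$. Its index is at most $[L:k]$. For $i\notin I$, the elements $a_i$ and $-a_i$ lie in different $H$-orbits. Choose one orbit from each such opposite pair. Then $H$ preserves $I$ and a choice of signs outside $I$.

If $m=0$, it follows that $|H|\le n!$, so the index is at least $2^{n-1}$. If $m\ge1$, the parity condition on sign changes gives $|H|\le(n-m)!\,m!\,2^{m-1}$. The index is then at least
$$
\binom nm2^{n-m}\ge4\cdot2^{n-3}=2^{n-1}.\qquad∎
$$

### B. Changes of variables with one square root

The next lemma adapts the classical multiplicity argument for the birational rigidity of del Pezzo surfaces of degree $1$ (see [21]).

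**Lemma 6.** *A del Pezzo surface $S$ over $L$ of degree $1$ and Picard rank $1$ has no parametrization of degree $1$ or $2$.*

*Proof.* A parametrization of degree $1$ yields one of degree $2$, so suppose that $L(\mathbb P^2)=L(S)(\sqrt h)$ is a quadratic extension of $L(S)$. Work over $\overline L$, and let $B$ be the reduced divisor along which $h$ has odd order. Its class is Galois-invariant and divisible by $2$, so $B\sim-2mK_S$. We have $m\ge1$, since otherwise $h$ would be a square over $\overline L$.

We claim that $B$ has multiplicity at most $2m$ at every point $p$. Choose $G\in|-K_S|$ through $p$. It is integral of arithmetic genus $1$, so its multiplicity at $p$ is $1$ or $2$. If $G\not\subset B$, the claim follows from $B\cdot G=2m$. Otherwise $B=G+B_1$, with $G\not\subset B_1$ and $B_1\cdot G=2m-1$. The multiplicity of $B$ is then at most $1+(2m-1)$ if $G$ is smooth at $p$, and at most $2+(m-1)$ if it is singular. This proves the claim.

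Blow up points to obtain a surface $S'$ on which the branch divisor $B'$ of $\sqrt h$ is smooth. It contains the strict transform $\widetilde B$ of $B$. Multiplicities of strict transforms do not increase under blow-ups, so $2mK_{S'}+\widetilde B$ is linearly equivalent to an effective divisor. On the smooth double cover $\pi:Z\to S'$, the same then holds for
$$
2mK_Z\sim\pi^*(2mK_{S'}+mB').
$$
This contradicts the rationality of $Z$. ∎

We need two more known results.

**(F6)** (Shioda [10].) In (2), take $A=\sum_{i=0}^3p_iy_3^i$ and $B=y_3^5+\sum_{i=0}^3q_iy_3^i$, with indeterminate coefficients, and put $k_0=\mathbb Q(\bar p,\bar q)$. The closure $S$ of (2) in $\mathbb P(3,2,1,1)$ is a del Pezzo surface of degree $1$. The field of definition of its $240$ $(-1)$-curves is a purely transcendental field $\mathbb K=\mathbb Q(\alpha_1,\dots,\alpha_8)$. The group $\operatorname{Gal}(\mathbb K/k_0)$ acts on $K_S^\perp\cong E_8$ as the full Weyl group $W(E_8)$. Shioda states this for the Mordell–Weil lattice of (2), which is $K_S^\perp$ up to sign.

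**(F7)** (Manin [12, §29].) The degree of any parametrization of a del Pezzo surface $S$ over $L$ annihilates $H^1(\operatorname{Gal}(\overline L/L),\operatorname{Pic}S_{\overline L})$.

**Theorem 3.** *There is a polynomial model with two states, eight parameters, three outputs and no inputs for which every reparametrization of degree at most $2$ has ambiguity at least $2160$.*

*Proof.* Take $S$ and $\mathbb K$ as in (F6). The affine surface (2) is $X=S\setminus\Gamma$, where $\Gamma$ is a cuspidal anticanonical curve. Over $\mathbb K$, the surface $S$ is the blow-up of $\mathbb P^2$ at eight rational points. They are smooth points of a cuspidal cubic whose strict transform is $\Gamma$.

Take the cuspidal tangent as the line at infinity. In suitable affine coordinates $(\xi,\eta)$, the smooth part of the cubic is the graph $\eta=\psi(\xi)$ of a cubic polynomial. Let $(\xi_1,\psi(\xi_1))$ be one of the eight points. The formulas
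$$
\xi=\xi_1+x_1x_2,\qquad\eta=\psi(\xi)+x_1
$$
give a chart $\mathbb A^2$ of the blow-up at that point. This chart misses the strict transform of the cubic, so the other seven blow-ups do not affect it. We obtain an open embedding $\mathbb A^2_{\mathbb K}\to X_{\mathbb K}$. Lemma 5 turns it into an observable polynomial model with $k=k_0$ and $\mathcal F=k(S)$.

Suppose that this model has a reparametrization of degree at most $2$ with $[L:k]<2160$. By Lemma 2(c), $S_L$ has a parametrization of degree at most $2$. The subgroup $H=\operatorname{Gal}(\mathbb KL/L)$ of $W(E_8)$ has index less than $2160$.

By Lemma 6, $S_L$ has Picard rank greater than $1$, so $H$ fixes a nonzero vector of $E_8$. Hence $H$ lies in a conjugate of a maximal parabolic subgroup. These subgroups have indices
$$
240,\ 2160,\ 6720,\ 17280,\ 60480,\ 69120,\ 241920,\ 483840.
$$
Therefore $H$ lies in a conjugate of the first one, $W(E_7)$, with index at most $8$.

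We have $W(E_7)\cong\{\pm1\}\times\mathrm{Sp}_6(\mathbb F_2)$. The second factor is simple of order $1451520>8!$, so it acts trivially on the cosets of $H$. Thus $H$ contains every element of order $3$ of $W(E_7)$. In particular, it contains an element $\gamma$ of order $3$ in $W(A_2)^3\subset W(E_6)$ that fixes no nonzero vector of $E_6$.

Let $L'$ be the fixed field of $\gamma$ in $\mathbb KL$. The group $W(E_6)$ fixes two disjoint $(-1)$-curves of $S$. Contracting them gives a cubic surface $S'$ over $L'$, which still has a parametrization of degree at most $2$. Let $M$ be its geometric Picard group. As a $\langle\gamma\rangle$-module,
$$
M\otimes\mathbb Q\cong\mathbb Q\oplus\mathbb Q(\omega)^3,
$$
where $\omega$ is a primitive cube root of unity. The Herbrand quotient of $M$ is therefore $3\cdot3^{-3}$. It follows that $H^1(\langle\gamma\rangle,M)$ is a nonzero $3$-group. This is the cohomology group in (F7), so the degree of the parametrization is divisible by $3$, a contradiction. ∎

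## VII. Conclusion and future work

For polynomial models with two states and reparametrizations with independent states, allowing one square root in the change of variables lowers the worst-case ambiguity from unbounded to exactly $2160$. Allowing arbitrary algebraic changes lowers it to at most $240$, and to $2$ outside type $E_8$.

We have not determined the best bound for type $E_8$ when the degree is unrestricted. A bound below $240$ for the model of Theorem 3 would make Shioda's generic surface unirational over a field over which its Picard rank is still $1$. We do not know whether this happens.

We also do not know whether a uniform bound exists for rational models with two states or for polynomial models with three. Finally, the reparametrized models of Theorem 1 need not be polynomial, and we have not studied the cost of computing them. The proof suggests reading a parametrization from the curve at infinity, which could complement the search by undetermined coefficients in [1].
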